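\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Exactly Unbiased Peaks-Over-Threshold Estimation of the CVaR\\ with a Random Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The peaks-over-threshold (POT) estimator of the conditional value-at-risk (CVaR) gains stability at the price of bias. Existing corrections address this bias only asymptotically, and only when the tail model is right. We show that it can be removed exactly if the sample size may be random. We construct a POT estimator that uses at most $2n$ i.i.d.\ observations on average and whose expectation equals the CVaR at every level $\alpha\ge 1/2$, for \emph{every} distribution with finite CVaR. Suppose in addition that the tail is of Pareto type, with unknown index $\xi\in(0,1)$ and unknown second-order exponent $r>0$, and that $\log\frac1{1-\alpha}\le(\log n)^2$. Then, up to logarithmic factors, the estimator is minimax in mean absolute error among all estimators, and minimax in $L^s$ among unbiased estimators for $1\le s<\min\{2,s^*\}$, where $s^*=(1+2r)/(r+\xi)$. When $\xi>1/2$ we have $s^*>1/\xi$, so the estimator has more finite moments than the data. In this case we prove that no unbiased estimator with finite expected sample size has a moment of order $s^*$ throughout the model, and that any gain over $1/\xi$ requires a heavy-tailed sample size. As an application, we consider online convex optimization in fixed dimension, with Pareto-type gradient noise of index $\xi>1/2$ and a constant expected number of gradient samples per round. The optimal regret exponent is $1/s^*$, strictly below the exponent $\xi$ given by moment assumptions.
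\end{abstract}

\section{Introduction}\label{se:intro}
A risk-averse learning algorithm has to estimate the risk of its actions many times, usually from few observations each time. A standard measure of that risk is the \textit{conditional value-at-risk} (CVaR), the mean loss beyond the quantile of level $\alpha$. For heavy-tailed losses the \textit{sample average} estimator of the CVaR is erratic. It has no more moments than the losses have, and it needs at least of order $1/(1-\alpha)$ observations to see the relevant part of the tail. The \textit{peaks-over-threshold} (POT) approach replaces the largest observations by a fitted \textit{generalized Pareto distribution} (GPD). It is more stable, but it is biased, and bias does not average out over the iterations of an algorithm.

\citet{troop} propose to subtract estimates of the leading bias terms. Their guarantee is asymptotic and presupposes the tail model, and they name robustness to the absence of distributional assumptions as a goal for future work. This leaves two basic questions.
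\begin{enumerate}[(i)]
\item Can the bias be removed entirely, whether or not the tail model holds, while the benefit of extrapolation is kept when it does hold?
\item If so, what is the price?
\end{enumerate}
There is good reason to expect a negative answer to (i). For a fixed sample size, the sample mean is the only symmetric estimator of the mean that is unbiased for all distributions \citep{halmos}. By Jensen's inequality, no estimator that is unbiased for all distributions then has more moments than the data. Model-free unbiasedness thus seems to leave no room for a tail model. We show that the answer is nevertheless positive when the sample size may be random, as it may in simulation and in learning with a generative model, and we answer (ii) with matching upper and lower bounds.

\textbf{Related work}. Estimators that join an empirical body to a fitted tail were studied for an infinite-variance mean by \citet{peng} and \citet{johansson}, and for the CVaR by \citet{necir} and \citet{troop}. The optimal rate for the tail index in second-order models is due to \citet{hallwelsh}, and adaptive versions are given by \citet{carpentier} and \citet{boucheron}. Our threshold is the lowest one that passes a goodness-of-fit test, in the spirit of \citet{bader}. None of these estimators is exactly unbiased. (The unbiasedness of \citet{pitera} is a different notion, which concerns the risk of a secured position.)

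Removing bias by randomizing a telescoping sum is an idea of \citet{mcleish} and \citet{rheeglynn}, and we use the half-sample differences of \citet{bgp}. The last paper obtains unbiased estimators of optimal values with finite variance, under smoothness and exponential moment conditions. \citet{zheng} study such schemes when the square-root rate is out of reach. To our knowledge, these methods have not been used to make an estimator lighter-tailed than its input. Lower bounds for unbiased estimators go back to \citet{wolfowitz} in the sequential case and to \citet{barankin} for moments other than the second. In nonparametric problems, \citet{liubrown} and \citet{derumigny} show that small bias forces large variance. Our lower bounds use change-of-expectation inequalities of the same family.

In convex optimization with gradient noise that has $s\le2$ moments, the optimal regret over $H$ rounds is of order $H^{1/s}$ \citep{ny,vural,liu}. Faster rates are known when the heavy part of the noise is symmetric \citep{puchkin}. That assumption excludes one-sided tails, which are the usual case for losses.

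\textbf{Major contributions}. Let $\xi\in(0,1)$ be the tail index, let $r>0$ be the second-order exponent ($r=-\rho$ in the Hall class), and put $s^*=(1+2r)/(r+\xi)$. We construct one estimator, whose only inputs are a level $\alpha\ge1/2$ and a budget $n$, and prove the following.
\begin{enumerate}[1.]
\item It uses at most $2n$ observations on average and is exactly unbiased for every distribution with finite CVaR (Theorem~\ref{thm:unbiased}).
\item For Pareto-type tails and $\log\frac1{1-\alpha}\le(\log n)^2$, its worst-case $L^s$ error is the smallest possible for an unbiased estimator, up to logarithms, for all $1\le s<\min\{2,s^*\}$. For $s\le(1+2r)/(1+r)$, biased estimators do no better (Theorems~\ref{thm:risk} and~\ref{thm:lower}). At a fixed level, and under a mere polynomial bound on the tail, it keeps the rate of the sample average up to logarithms.
\item For Pareto-type tails with $\xi>1/2$ it has all moments of order below $s^*$, whereas the data have only those below $1/\xi$. The threshold $s^*$ is sharp, and we determine how it falls to $1/\xi$ as more moments are required of the sample size (Theorem~\ref{thm:moments}).
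\item Used as a gradient oracle in fixed dimension, under Pareto-type noise with $\xi>1/2$, it attains the regret exponent $1/s^*<\xi$. This exponent is optimal, and no symmetry is needed (Theorem~\ref{thm:oco}).
\end{enumerate}

Section~\ref{se:prelim} defines the models. Section~\ref{se:pot} gives a fixed-sample POT estimator, and Section~\ref{se:unbiased} removes its bias. Section~\ref{se:limits} contains the lower bounds, Section~\ref{se:learning} treats online learning, and Section~\ref{se:conclusion} concludes. The proofs are in Appendix~\ref{se:proofs}.

\section{Preliminaries}\label{se:prelim}
Let $X,X_1,X_2,\ldots$ be i.i.d.\ losses with cdf $F$, not necessarily continuous, and let $\bar F=1-F$. For $v\in(0,1)$ let $Q(v)=\inf\{x:\bar F(x)\le v\}$ be the value-at-risk at level $1-v$. Throughout, $\alpha\in[1/2,1)$ and $p=1-\alpha$. We write $\|Y\|_s=(\E|Y|^s)^{1/s}$ and $x_+=\max\{x,0\}$.

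\begin{definition}[Conditional value-at-risk]
With $\Gamma(v)=\min\{v/p,1\}$,
\begin{equation}\label{eq:cvar}
c_\alpha=c_\alpha(F)=\frac1p\int_0^pQ(v)\,dv=\int_{\mathbb R}\big(\Gamma(\bar F(x))-\one_{\{x<0\}}\big)\,dx .
\end{equation}
It is finite if and only if $\E X_+<\infty$.
\end{definition}

\begin{definition}[Tail classes]
Let $\xi\in(0,1)$, $r>0$ and $M\ge1$. The class $\cM(\xi,M)$ consists of all $F$ with $|Q(v)|\le Mv^{-\xi}$ for $0<v\le3/4$. The \textit{Pareto-type} class $\cH(\xi,r,M)$ consists of all $F\in\cM(\xi,M)$ such that, for some $\sigma\in[1/M,M]$,
\begin{equation}\label{eq:hall}
\big|Q(v)-Q(u)-\sigma(v^{-\xi}-u^{-\xi})\big|\le Mu^rv^{-\xi},\qquad 0<v\le u\le3/4 .
\end{equation}
\end{definition}

The class $\cM$ imposes no shape on the tail. It contains any given $F$ with $\E X_+^{1/\xi}<\infty$ once $M$ is large. Condition~\eqref{eq:hall} says that GPD extrapolation from the threshold $Q(u)$ has relative error $O(u^r)$.

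\begin{remark}\label{rem:A}
Let $U(t)=Q(1/t)$, and let $a(t)=tU'(t)$ and $A(t)=tU''(t)/U'(t)-\xi+1$ be the auxiliary functions used by \citet{troop}. Then $A(t)=t\frac{d}{dt}\log(a(t)t^{-\xi})$. If $A(t)=O(t^{-r})$, it follows that $a(t)=\xi\sigma t^\xi(1+O(t^{-r}))$ for some $\sigma>0$. Integrating $a(t)/t$ from $1/u$ to $1/v$ shows that $F\in\cH(\xi,r,M)$ for some $M$. So the second-order condition with $\rho<0$ gives every $r<-\rho$, and the Hall class $A(t)\sim \mathrm{const}\cdot t^\rho$ gives $r=-\rho$.
\end{remark}

No estimator with a bounded sample size is unbiased for $c_\alpha$ at all $F$. Indeed, for Bernoulli($v$) losses its expectation is a polynomial in $v$, while $c_\alpha=\Gamma(v)$. We therefore use the following notion.

\begin{definition}[Sequential estimator]
Let $W$ be an auxiliary random variable independent of the data, and let $\cG_j$ be generated by $W,X_1,\ldots,X_j$. A sequential estimator consists of a stopping time $N$ and a $\cG_N$-measurable random variable $T$. It is \textit{unbiased at $F$} if, under $F$, $N<\infty$ almost surely, $\E|T|<\infty$ and $\E T=c_\alpha(F)$.
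\end{definition}

The following quantities are used throughout. For $s\in[1,2]$,
\begin{equation}\label{eq:exponents}
\beta=1-\frac1s,\quad \lambda=(1+2r)\beta-r,\quad \mu=\min\Big\{\frac12,1-\xi\Big\},\quad \theta=\frac{1+r-\xi}{1+2r},\quad s^*=\frac1{1-\theta}=\frac{1+2r}{r+\xi}.
\end{equation}
Note that $s<\min\{2,s^*\}$ if and only if $\lambda<\mu$, and that $s\le(1+2r)/(1+r)$ if and only if $\lambda\le0$. If $\xi>1/2$ then $1/\xi<s^*<2$. Let $\pi_n=n^{-1/(1+2r)}$, the tail fraction at which the error in \eqref{eq:hall} balances the sampling error. Our rates are expressed through
\begin{equation}\label{eq:psi}
\psi_s(n,p)=\begin{cases}\pi_n^r\,(\pi_n/p)^{\mu},& p\ge\pi_n,\\[2pt] \pi_n^r\,(\pi_n/p)^{\lambda_+},& p<\pi_n.\end{cases}
\end{equation}
In particular $\psi_1(n,p)=\pi_n^r\min\{1,(\pi_n/p)^\mu\}$. For fixed $p$ this is of order $n^{-\min\{\theta,1/2\}}$. On $\cH$, $c_\alpha$ is of exact order $p^{-\xi}$ as $p\to0$, so $p^\xi(T-c_\alpha)$ measures relative error.

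\section{Safeguarded POT Estimator}\label{se:pot}
Fix a sample size $m\ge4$, and put $L=\log(m/p)$ and $h=\sqrt{8L/m}$. We index quantiles by the square root of the tail probability, because on that scale the sampling error is at most $h$ everywhere with high probability. Let $R(w)=Q(w^2)$, and let $R_m$ be the same function for the empirical cdf $F_m$.

A \textit{GPD curve} is a function $G(w)=b+gw^{-2z}$ with $b\in\mathbb R$, $g\ge0$ and $0<z\le1-1/L$. It \textit{fits up to $y$} if
\begin{equation}\label{eq:fit}
R_m(w+2h)\le G(w)\le R_m(w-2h)\qquad\text{for all }w\in[4h,y].
\end{equation}

\begin{definition}[Safeguarded POT estimator]\label{def:pot}
If $h>1/16$, set $\hat c_m=0$. Otherwise, let $\hat y$ be the largest $y\in\{8h,16h,32h,\ldots\}\cap(0,1/2]$ up to which some GPD curve with rational parameters fits, and let $\hat G$ be the first such curve in a fixed enumeration. If there is no such $y$, set $\hat y=4h$ and $\hat G\equiv R_m(4h)$. Let $\hat R=\hat G$ on $(0,\hat y]$ and $\hat R=R_m$ on $(\hat y,1)$, and set
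\[
\hat c_m=\frac1p\int_0^{\sqrt p}\hat R(w)\,2w\,dw .
\]
Next let $u_m=m^{1/4}$, $\omega_m=1/(p\log^2m)$ and
\[
S_m=\int_{-u_m}^{u_m}\big(\Gamma(\bar F_m(x))-\one_{\{x<0\}}\big)\,dx ,
\]
the empirical CVaR of the data clipped to $[-u_m,u_m]$. The safeguarded POT estimator $\bar c_m$ is the point of $[S_m-\omega_m,\,S_m+\omega_m]$ nearest to $\hat c_m$.
\end{definition}

Rational parameters serve only to make the choice of $\hat G$ measurable. The safeguard is wide enough not to harm the POT estimate when the model holds. It is also summable along $m=2^jn$, which will let us cancel the error of extrapolation when the model fails.

\begin{proposition}\label{prop:pot}
\begin{enumerate}[(i)]
\item There is $C=C(\xi,r,M)$ such that, if $m\ge4$ and $\log(1/p)\le(\log m)^2$, then
\[
p^\xi\|\bar c_m-c_\alpha\|_2\le C\log^2(m/p)\,\psi_1(m,p)\qquad\text{for all }F\in\cH(\xi,r,M).
\]
\item There is $C=C(\xi,M,\alpha)$ such that $\|\bar c_m-c_\alpha\|_2\le C(\log m)^2m^{-\mu}$ for all $m\ge4$ and $F\in\cM(\xi,M)$.
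\end{enumerate}
\end{proposition}

These are the rates suggested by the asymptotic theory cited in Section~\ref{se:intro}. The proposition is a tool: we need the rates as moment bounds that are uniform in $F$ and, in (i), in the level.

\section{Exactly Unbiased POT Estimator}\label{se:unbiased}
We add to $\bar c_n$ a correction that is occasionally computed from a larger sample.

\begin{definition}[Exactly unbiased POT estimator]\label{def:upot}
Let $n\ge4$ and $m_j=2^jn$. Independently of the data, draw $J\in\{0,1,2,\ldots\}$ with
\[
\Prob(J=j)=\nu_j=\frac{2^{-j}}{j(j+1)},\qquad j\ge1,
\]
and the remaining mass at $0$. Observe $N=m_J$ losses. For $j\ge1$ let
\[
\Delta_j=\bar c_{m_j}-\tfrac12\big(\bar c\,'_{m_{j-1}}+\bar c\,''_{m_{j-1}}\big),
\]
where $\bar c_{m_j}$ uses $X_1,\ldots,X_{m_j}$ and the primed estimators use the two halves of that sample. Set
\begin{equation}\label{eq:T}
T_n=\bar c_n+\one_{\{J\ge1\}}\,\Delta_J/\nu_J .
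\end{equation}
\end{definition}

\begin{theorem}[Exact unbiasedness]\label{thm:unbiased}
We have $\E N\le2n$. For every $n\ge4$, every $\alpha\in[1/2,1)$ and every $F$ with $\E X_+<\infty$, the estimator $T_n$ is integrable and $\E T_n=c_\alpha(F)$.
\end{theorem}

The next theorem shows that the benefit of extrapolation survives.

\begin{theorem}[Accuracy]\label{thm:risk}
\begin{enumerate}[(i)]
\item Let $1\le s<\min\{2,s^*\}$. There is $C=C(\xi,r,M,s)$ such that, if $n\ge4$ and $\log(1/p)\le(\log n)^2$, then
\[
p^\xi\|T_n-c_\alpha\|_s\le C\log^6(n/p)\,\psi_s(n,p)\qquad\text{for all }F\in\cH(\xi,r,M).
\]
The constant depends on $\xi$ only through positive lower bounds on $\xi$, $1-\xi$ and $\mu-\lambda_+$.
\item Let $1\le s<\min\{2,1/\xi\}$. There is $C=C(\xi,M,s,\alpha)$ such that $\|T_n-c_\alpha\|_s\le C(\log n)^2n^{-\mu}$ for all $n\ge4$ and $F\in\cM(\xi,M)$.
\end{enumerate}
\end{theorem}

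Suppose that $\xi>1/2$ and $\alpha$ is fixed. On $\cH$, the estimator $T_n$ then converges at rate $n^{-\theta}$ up to logarithms, faster than the rate $n^{-(1-\xi)}$ of the sample average. It also has finite moments of the orders $s\in[1/\xi,s^*)$, for which $\E X_+^s=\infty$. At extreme levels there is a gain for every $\xi$.

\begin{corollary}[Extreme levels]\label{cor:extreme}
Let $n=\max\{4,\lceil\exp\sqrt{\log(1/p)}\rceil\}$, so that $\E N=p^{-o(1)}$ as $p\to0$. For $1\le s\le(1+2r)/(1+r)$,
\[
\sup_{F\in\cH(\xi,r,M)}\|T_n/c_\alpha-1\|_s\to0\qquad\text{as }p\to0 .
\]
\end{corollary}

This is immediate from Theorem~\ref{thm:risk}(i), since here $\psi_s\le\pi_n^r$ and $\log(n/p)\le2\log^2n$. It is a form of logarithmic efficiency of order $s$ in the sense of \citet{lecuyer}. That property is normally obtained by importance sampling or splitting. Here it is obtained from plain i.i.d.\ draws, by an estimator that remains unbiased when the model is wrong.

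\section{Limits of Bias Correction}\label{se:limits}
The lower bounds of this section require unbiasedness at most on $\cH=\cH(\xi,r,M)$, and they allow $N$ to depend on the data. Here and below, $M_0=M_0(\xi,r)$ is a sufficiently large constant.

\begin{theorem}[The price of unbiasedness]\label{thm:lower}
Let $M\ge M_0$ and $n\ge1$. Let $(N,T)$ be a sequential estimator with $\E_FN\le2n$ for all $F\in\cH$.
\begin{enumerate}[(i)]
\item There is $C=C(\xi,r)$ such that $\sup_{F\in\cH}p^\xi\|T-c_\alpha\|_1\ge C^{-1}\psi_1(n,p)$.
\item If $T$ is unbiased on $\cH$ and $1\le s\le2$, there is $C=C(\xi,r,s)$ such that
\[
\sup_{F\in\cH}p^\xi\|T-c_\alpha\|_s\ge C^{-1}\psi_s(n,p).
\]
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:risk}(i) is optimal up to its logarithmic factor. Within the range of that theorem, and up to logarithms, unbiasedness is free if $p\ge\pi_n$ or $s\le(1+2r)/(1+r)$. Otherwise it costs the factor $(\pi_n/p)^\lambda$. The range of $s$ in Corollary~\ref{cor:extreme} is also sharp. If $\lambda>0$, a bounded relative $L^s$ error forces $n$ to be at least of order $p^{-\lambda/\beta}$. At $s=2$ this is the order $1/p$ of the sample average.

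We next show that $s^*$ cannot be improved, even if no uniformity in $F$ is required.

\begin{theorem}[Attainable moments]\label{thm:moments}
Fix $\alpha$, and let $\xi\in(1/2,1)$, $M\ge M_0$, $s\in(1/\xi,2)$ and $\kappa\ge1$. There exists a sequential estimator that is unbiased and satisfies $\E_FN^\kappa<\infty$ and $\E_F|T|^s<\infty$ at every $F\in\cH$ if and only if
\begin{equation}\label{eq:frontier}
\kappa\Big(1-\frac1s\Big)<\frac{1+r-\xi}{1+2r}.
\end{equation}
If \eqref{eq:frontier} holds, the estimator can be taken unbiased at every $F$ with $\E X_+<\infty$. If it fails, every estimator that is unbiased with $\E_FN^\kappa<\infty$ on $\cH$ has $\E_F|T|^s=\infty$ at some $F\in\cH$ with $A(t)\sim t^{-r}$.
\end{theorem}

For $\kappa=1$, condition \eqref{eq:frontier} reads $s<s^*$. For $\kappa\ge\theta/(1-\xi)$ it fails for every $s>1/\xi$, so a heavy-tailed sample size is necessary for any gain. Second-order information is necessary too, since $s^*\to1/\xi$ as $r\to0$.

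\section{Learning with Infinite-Variance Feedback}\label{se:learning}
Because $T_n$ is unbiased at constant expected cost, it can replace a raw observation inside a stochastic algorithm, even if the distribution changes at every step. We work this out for online convex optimization.

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter $D$. In round $t=1,\ldots,H$ the learner chooses $x_t\in\mathcal K$. The environment then chooses a convex function $f_t$ and a law $P_t$ on $\mathbb R^d$ whose mean is a subgradient of $f_t$ at $x_t$. Both may depend on the past. The learner sees only i.i.d.\ draws from $P_t$ and decides how many to take. The regret is
\[
\mathrm{Reg}_H=\sup_{x\in\mathcal K}\E\sum_{t=1}^H\big(f_t(x_t)-f_t(x)\big).
\]
We say that the noise is \textit{of class} $\mathcal C$ if, for $Y\sim P_t$, the laws of $Y_i$ and $-Y_i$ always lie in $\mathcal C$, for all $i$ and $t$.

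An integrable variable satisfies $\E Y_i=\frac12(c_{1/2}(Y_i)-c_{1/2}(-Y_i))$. We estimate all $2d$ terms by $T_4$ from one common sample, of expected size at most $8$. This gives an unbiased subgradient estimate $\hat g_t$. With $\Pi_{\mathcal K}$ the Euclidean projection, we then take the AdaGrad step
\begin{equation}\label{eq:ada}
x_{t+1}=\Pi_{\mathcal K}\bigg(x_t-\frac{D\,\hat g_t}{(2\sum_{i\le t}|\hat g_i|^2)^{1/2}}\bigg),
\end{equation}
where $|\cdot|$ is the Euclidean norm and $0/0=0$. The algorithm uses no information about the noise.

\begin{theorem}[Optimal regret exponent]\label{thm:oco}
Let $\xi\in(1/2,1)$, $r>0$, and
\[
\mathcal C=\cM(1/s^*,M)\ \cup\bigcup_{1/2\le\xi'\le\xi}\cH(\xi',r,M).
\]
\begin{enumerate}[(i)]
\item For every $\varepsilon>0$, algorithm \eqref{eq:ada} has $\mathrm{Reg}_H\le CDH^{1/s^*+\varepsilon}$ for noise of class $\mathcal C$, and $\mathrm{Reg}_H\le CDH^{\xi+\varepsilon}$ for noise of class $\cM(\xi,M)$. Here $C=C(\xi,r,M,d,\varepsilon)$.
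\item Let $M\ge M_0$ and $\mathcal K=[-1,1]$. Every algorithm that draws at most $8H$ samples in expectation has $\mathrm{Reg}_H\ge C^{-1}H^{1/s^*}$ in some environment with noise of class $\mathcal C$, where $C=C(\xi,r)$.
\end{enumerate}
\end{theorem}

In the class $\mathcal C$, each tail is either of Pareto type or light enough not to matter. Table~\ref{tab} evaluates the exponents for three of the test distributions of \citet{troop}.

\begin{table}[ht]
\centering
\caption{Exponents for three distributions with $\xi=2/3$. The data have moments of order below $3/2$, and moment assumptions give the regret exponent $2/3$.}\label{tab}
\medskip
\begin{tabular}{lcccc}\toprule
& $r$ & Moment threshold $s^*$ & Largest $s$ in Corollary~\ref{cor:extreme} & Regret exponent $1/s^*$\\ \midrule
Burr$(0.5,3)$ & $1/3$ & $5/3$ & $5/4$ & $3/5$\\
Fr\'echet$(1.5)$ & $1$ & $9/5$ & $3/2$ & $5/9$\\
half-$t(1.5)$ & $4/3$ & $11/6$ & $11/7$ & $6/11$\\ \bottomrule
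\end{tabular}
\end{table}

\section{Conclusion}\label{se:conclusion}
With a random sample size, the bias of POT estimation can be removed exactly and for all distributions with finite CVaR. The tail model then affects only the dispersion of the estimator. For Pareto-type tails we determined the least possible dispersion up to logarithms, and for $\xi>1/2$ the exact moment threshold.

The method needs the ability to draw further observations, so it does not apply to a fixed historical record. Our constants are conservative, and we make no claim about numerical performance at moderate budgets. It would be useful to remove the logarithmic factors, to obtain a dimension-free version of Theorem~\ref{thm:oco}, and to determine what extrapolation can gain under exact unbiasedness when $\xi\le0$.

\begin{thebibliography}{99}\small
\bibitem[Bader et~al.(2018)]{bader} Bader, B., Yan, J., and Zhang, X. (2018). Automated threshold selection for extreme value analysis via ordered goodness-of-fit tests with adjustment for false discovery rate. \emph{Ann. Appl. Stat.}, 12:310--329.
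\bibitem[Barankin(1949)]{barankin} Barankin, E.~W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.}, 20:477--501.
\bibitem[Blanchet et~al.(2019)]{bgp} Blanchet, J.~H., Glynn, P.~W., and Pei, Y. (2019). Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.
\bibitem[Boucheron and Thomas(2015)]{boucheron} Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.}, 9:2751--2792.
\bibitem[Carpentier and Kim(2015)]{carpentier} Carpentier, A. and Kim, A.~K.~H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica}, 25:1133--1144.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny} Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51. arXiv:2006.00278.
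\bibitem[Hall and Heyde(1980)]{hallheyde} Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Hall and Welsh(1984)]{hallwelsh} Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12:1079--1084.
\bibitem[Halmos(1946)]{halmos} Halmos, P.~R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17:34--43.
\bibitem[Johansson(2003)]{johansson} Johansson, J. (2003). Estimating the mean of heavy-tailed distributions. \emph{Extremes}, 6:91--109.
\bibitem[L'Ecuyer et~al.(2010)]{lecuyer} L'Ecuyer, P., Blanchet, J.~H., Tuffin, B., and Glynn, P.~W. (2010). Asymptotic robustness of estimators in rare-event simulation. \emph{ACM Trans. Model. Comput. Simul.}, 20(1).
\bibitem[Liu and Brown(1993)]{liubrown} Liu, R.~C. and Brown, L.~D. (1993). Nonexistence of informative unbiased estimators in singular problems. \emph{Ann. Statist.}, 21:1--13.
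\bibitem[Liu(2025)]{liu} Liu, Z. (2025). Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv:2508.07473.
\bibitem[Massart(1990)]{massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283.
\bibitem[McLeish(2011)]{mcleish} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.}, 17:301--315.
\bibitem[Necir et~al.(2010)]{necir} Necir, A., Rassoul, A., and Zitikis, R. (2010). Estimating the conditional tail expectation in the case of heavy-tailed losses. \emph{J. Probab. Stat.}, 2010.
\bibitem[Nemirovski and Yudin(1983)]{ny} Nemirovski, A.~S. and Yudin, D.~B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem[Orabona(2019)]{orabona} Orabona, F. (2019). A modern introduction to online learning. arXiv:1912.13213.
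\bibitem[Peng(2001)]{peng} Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.}, 52:255--264.
\bibitem[Pickands(1975)]{pickands} Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.}, 3:119--131.
\bibitem[Pitera and Schmidt(2018)]{pitera} Pitera, M. and Schmidt, T. (2018). Unbiased estimation of risk. \emph{J. Banking Finance}, 91. arXiv:1603.02615.
\bibitem[Puchkin et~al.(2024)]{puchkin} Puchkin, N., Gorbunov, E., Kutuzov, N., and Gasnikov, A. (2024). Breaking the heavy-tailed noise barrier in stochastic optimization problems. In \emph{AISTATS}.
\bibitem[Rhee and Glynn(2015)]{rheeglynn} Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63:1026--1043.
\bibitem[Troop et~al.(2021)]{troop} Troop, D., Godin, F., and Yu, J.~Y. (2021). Bias-corrected peaks-over-threshold estimation of the CVaR. arXiv:2103.05059.
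\bibitem[Vural et~al.(2022)]{vural} Vural, N.~M., Yu, L., Balasubramanian, K., Volgushev, S., and Erdogdu, M.~A. (2022). Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. In \emph{COLT}.
\bibitem[Wolfowitz(1947)]{wolfowitz} Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.}, 18:215--230.
\bibitem[Zheng et~al.(2018)]{zheng} Zheng, Z., Blanchet, J., and Glynn, P.~W. (2018). Rates of convergence and CLTs for subcanonical debiased MLMC. In \emph{Monte Carlo and Quasi-Monte Carlo Methods}. Springer.
\end{thebibliography}

\appendix
\section{Proofs}\label{se:proofs}
The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and $C$ involve constants that depend only on the parameters listed in the statement being proved. In Appendices~\ref{pf:pot} and~\ref{pf:risk}, the constants for the class $\cH$ depend on $\xi$ only through positive lower bounds on $\xi$ and $1-\xi$, and, in the latter, on $\mu-\lambda_+$.

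\subsection{Proof of Proposition \ref{prop:pot}}\label{pf:pot}
We first give a confidence band that holds for every $F$.

\begin{lemma}\label{lem:band}
There is an event $\cE$ with $\Prob(\cE^c)\le4m(p/m)^8$ on which $\sup_x|F_m(x)-F(x)|\le h$ and
\begin{equation}\label{eq:E}
R(w+h)\le R_m(w)\le R(w-h),\qquad h<w<1-h .
\end{equation}
\end{lemma}
\begin{proof}
Write $X_i=Q(V_i)$ with $V_i$ i.i.d.\ uniform, and let $V_{(1)}\le\dots\le V_{(m)}$ be their order statistics. Then $R_m(w)=Q(V_{(j)})$ when $(j-1)/m\le w^2<j/m$. The Kullback--Leibler divergence dominates the squared Hellinger distance. Chernoff's bound for $B\sim\mathrm{Bin}(m,u)$ therefore shows that $\exp\{-m(\sqrt{k/m}-\sqrt u)^2\}$ bounds $\Prob(B\ge k)$ if $k\ge mu$, and bounds $\Prob(B\le k)$ if $k\le mu$. Hence each of the $2m$ inequalities
\[
\sqrt{j/m}-h\le\sqrt{V_{(j)}}\le\sqrt{(j-1)/m}+h,\qquad j=1,\ldots,m,
\]
fails with probability at most $e^{-mh^2}=(p/m)^8$. Together they imply \eqref{eq:E}, since $Q$ is nonincreasing. Finally, $\Prob(\sup|F_m-F|>h)\le2e^{-2mh^2}$ by \citet{massart}.
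\end{proof}

\textbf{Proof of Proposition \ref{prop:pot}.}
For $F\in\cM(\xi,M)$ we always have
\begin{equation}\label{eq:crude}
|\bar c_m-c_\alpha|\le u_m+\omega_m+Mp^{-\xi}/(1-\xi)\lesssim m/p .
\end{equation}
In both parts, $p$ is bounded below when $m$ is bounded. It therefore suffices to treat $m$ larger than a constant. We may then assume $\log m\le L\le2\log^2m$, so that $h\to0$ polynomially in $m$, uniformly in $p$. In particular $2^{-1/2}+3h\le\sqrt{3/4}$. Steps 1--4 take place on $\cE$.

\emph{Step 1: the observed range.} By \eqref{eq:fit} and \eqref{eq:E},
\begin{equation}\label{eq:band}
R(w+3h)\le\hat R(w)\le R(w-3h),\qquad 4h\le w\le2^{-1/2}.
\end{equation}
The function $R$ lies between the same bounds. If $4h\le x\le x'\le\min\{2x,2^{-1/2}\}$, then $|R(w)|\le Mw^{-2\xi}$ and $x-3h\ge x/4$ give
\[
\int_x^{x'}|\hat R-R|\,dw\le\int_{x-3h}^{x+3h}R\,dw-\int_{x'-3h}^{x'+3h}R\,dw\lesssim hx^{-2\xi}.
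\]
Summing over $O(L)$ dyadic blocks, we obtain for $4h\le y\le\sqrt p$
\begin{equation}\label{eq:body}
\int_y^{\sqrt p}|\hat R-R|\,w\,dw\lesssim Lh\max\{y^{1-2\xi},\,p^{1/2-\xi}\}.
\end{equation}

\emph{Step 2: the class $\cM$.} Here $p$ is fixed, so we may assume $4h\le\sqrt p$. By \eqref{eq:band}, $|\hat R(4h)|$ and $|\hat R(8h)|$ are at most $Mh^{-2\xi}$. If $\hat G$ is not constant, then $\hat y\ge8h$. With $z$ the exponent of $\hat G$, direct integration then gives
\[
\int_0^{4h}\big(\hat G(w)-\hat G(4h)\big)2w\,dw=16h^2\,\frac{\hat G(4h)-\hat G(8h)}{1-4^{-z}}\cdot\frac z{1-z}\lesssim Lh^{2-2\xi},
\]
because $1-4^{-z}\ge3z/4$ and $1-z\ge1/L$. The integrand is nonnegative. So in every case $\int_0^{4h}(|\hat R|+|R|)w\,dw\lesssim Lh^{2-2\xi}$. With \eqref{eq:body} at $y=4h$,
\begin{equation}\label{eq:offmodel}
|\hat c_m-c_\alpha|\lesssim Lh^{2\mu}\lesssim(\log m)^2m^{-\mu}.
\end{equation}

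\emph{Step 3: the threshold on $\cH$.} Put $\varepsilon_0=\xi/(2\cdot4^rM^2)$. Let $y_*$ be the largest number of the form $2^jh$, $j\in\mathbb Z$, with $y_*^{1+2r}\le\varepsilon_0h$. Put $\delta=h/y_*$. Then
\[
y_*^2\asymp(L/m)^{1/(1+2r)},\qquad \delta\asymp y_*^{2r},\qquad \xi\sigma\delta\ge2M(2y_*)^{2r}.
\]
For large $m$ we have $16h\le y_*\le1/4$, $\delta L\le1$ and $\xi<1-1/L$. Consider the GPD curve
\[
G_0(w)=R(2y_*)+\sigma\big(w^{-2\xi}-(2y_*)^{-2\xi}\big).
\]
By \eqref{eq:hall},
\begin{equation}\label{eq:G0}
|R(w)-G_0(w)|\le\tfrac12\xi\sigma\delta\,w^{-2\xi},\qquad 0<w\le2y_* .
\end{equation}
For $w\in[4h,y_*]$, the mean value theorem gives
\begin{align*}
G_0(w)-G_0(w+h)&\ge2\xi\sigma h(w+h)^{-2\xi-1}\ge\xi\sigma\delta(w+h)^{-2\xi},\\
G_0(w-h)-G_0(w)&\ge2\xi\sigma hw^{-2\xi-1}\ge\xi\sigma\delta(w-h)^{-2\xi},
\end{align*}
where the last step uses $w-h\ge3w/4$. Hence $R(w+h)<G_0(w)<R(w-h)$ on $[4h,y_*]$, with a margin bounded away from zero. By \eqref{eq:E}, $G_0$ and all curves with sufficiently close parameters fit up to $y_*$. Therefore $\hat y\ge y_*$.

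\emph{Step 4: extrapolation on $\cH$.} We use the three-point identity behind the estimator of \citet{pickands}. Let $w_i=2^{-i}y_*$ for $i=0,1,2$. A nonconstant GPD curve with increments $d_i=G(w_i)-G(w_{i-1})$ satisfies
\[
4^z=\frac{d_2}{d_1},\qquad G(w)=G(w_0)+\frac{d_1}{4^z-1}\big((y_*/w)^{2z}-1\big).
\]
By \eqref{eq:band} and \eqref{eq:G0}, $|\hat G(w_i)-G_0(w_i)|\lesssim\delta y_*^{-2\xi}$. The increments of $G_0$ are of exact order $y_*^{-2\xi}$, so those of $\hat G$ agree with them up to factors $1+O(\delta)$. The exponent of $\hat G$ is therefore $\xi+O(\delta)$. Using the identity and \eqref{eq:G0} again,
\[
|\hat G(w)-R(w)|\lesssim\delta\,w^{-2\xi}(y_*/w)^{C\delta}\big(1+\log(y_*/w)\big),\qquad0<w\le y_* .
\]
Let $x=\min\{y_*,\sqrt p\}$. We have $\log(y_*/x)\le L$ and $\delta L\le1$, and $2\xi+C\delta\le1+\xi$ for large $m$. Thus
\[
\int_0^x|\hat R-R|\,w\,dw\lesssim L\delta x^{2-2\xi}.
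\]
If $\sqrt p>y_*$, we add \eqref{eq:body} with $y=y_*$ and use $h=\delta y_*$. In both cases
\begin{equation}\label{eq:onmodel}
p^\xi|\hat c_m-c_\alpha|\lesssim L\,y_*^{2r}\min\{1,(y_*^2/p)^\mu\}\lesssim L^2\psi_1(m,p),
\end{equation}
since $(r+\mu)/(1+2r)\le1/2$.

\emph{Step 5: the safeguard.} For $F\in\cM(\xi,M)$ we have $\bar F(x)\ge1/2\ge p$ if $x<-2M$, and $\bar F(x)\le(M/x)^{1/\xi}$ if $x\ge2M$. The function $\Gamma$ is $1/p$-Lipschitz. So on $\cE$ and for large $m$, \eqref{eq:cvar} gives
\[
p|S_m-c_\alpha|\le2u_mh+Cu_m^{1-1/\xi}\le1/\log^2m .
\]
Thus $c_\alpha\in[S_m-\omega_m,S_m+\omega_m]$, and $|\bar c_m-c_\alpha|\le|\hat c_m-c_\alpha|$ on $\cE$. By \eqref{eq:crude} and Lemma~\ref{lem:band}, $\|(\bar c_m-c_\alpha)\one_{\cE^c}\|_2\lesssim m^{-5/2}$. Both $\psi_1(m,p)$ and $m^{-\mu}$ are at least $m^{-1/2}$, so \eqref{eq:onmodel} gives (i) and \eqref{eq:offmodel} gives (ii). \qed

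\subsection{Proof of Theorem \ref{thm:unbiased}}\label{pf:unbiased}
First, $\E N\le n+n\sum_{j\ge1}2^j\nu_j=2n$. It suffices to prove that
\begin{equation}\label{eq:goal}
\E\bar c_m\to c_\alpha\qquad\text{and}\qquad\sum_{j\ge1}\E|\Delta_j|<\infty .
\end{equation}
Indeed, $\bar c_n$ is bounded and $J$ is independent of the data. So \eqref{eq:goal} implies that $T_n$ is integrable and that $\E T_n=\E\bar c_n+\sum_j\E\Delta_j=\lim_j\E\bar c_{m_j}=c_\alpha$. Moreover, $|\bar c_m-S_m|\le\omega_m$ and $\sum_j\omega_{m_j}<\infty$. We may therefore prove \eqref{eq:goal} with $\bar c_m$ replaced by $S_m$, and $\Delta_j$ replaced by
\[
\Delta_j^S=S_{m_j}-\tfrac12\big(S'_{m_{j-1}}+S''_{m_{j-1}}\big).
\]

Let $\phi_m(x)=\Gamma(\bar F_m(x))-\one_{\{x<0\}}$, and choose $x_0<0$ with $\bar F(x_0)\ge3/4$. For $x\le x_0$ the integrand in \eqref{eq:cvar} vanishes, and Hoeffding's inequality gives
\begin{equation}\label{eq:left}
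\E|\phi_m(x)|\le\Prob(\bar F_m(x_0)<1/2)\le e^{-m/8}.
\end{equation}
This range contributes at most $u_me^{-m/8}\to0$ to $|\E S_m|$. On $[x_0,0)$ we have $|\phi_m|\le1$. On $[0,\infty)$ we have $0\le\E\phi_m(x)\le\bar F(x)/p$, which is integrable. The law of large numbers and dominated convergence give $\E S_m\to c_\alpha$.

Now write $\Delta_j^S$ as an integral over $|x|\le u_{m_j}$. The empirical cdf of the full sample is the average of those of its halves, and $\Gamma$ is concave. So the integrand is nonnegative for $|x|\le u_{m_{j-1}}$. Outside that interval it equals $\phi_{m_j}(x)$, which is nonnegative for $x>0$. By \eqref{eq:left}, as soon as $-u_{m_{j-1}}\le x_0$,
\[
\E(-\Delta_j^S)_+\le u_{m_j}e^{-m_j/8}.
\]
These bounds are summable, and each $\Delta_j^S$ is bounded. The series $\sum_j\E\Delta_j^S$ telescopes and converges. Since $|\Delta_j^S|=\Delta_j^S+2(-\Delta_j^S)_+$, we conclude that $\sum_j\E|\Delta_j^S|<\infty$. \qed

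\subsection{Proof of Theorem \ref{thm:risk}}\label{pf:risk}
By independence, $\|\one_{\{J=j\}}\Delta_j/\nu_j\|_s=\nu_j^{-\beta}\|\Delta_j\|_s$. Also $\nu_j^{-\beta}\le(j+1)2^{j\beta}$, because $\beta\le1/2$, and
\[
\|\Delta_j\|_s\le\|\bar c_{m_j}-c_\alpha\|_2+\|\bar c_{m_{j-1}}-c_\alpha\|_2 .
\]
Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\|T_n-c_\alpha\|_s\lesssim\sum_{j\ge0}(j+1)2^{j\beta}\,\|\bar c_{m_j}-c_\alpha\|_2 .
\end{equation}

(i) Put $L=\log(n/p)$, $\pi=\pi_n$ and $v_j=\pi_{m_j}=2^{-j/(1+2r)}\pi$. Then $2^{j\beta}=(\pi/v_j)^{r+\lambda}$ and $\log(m_j/p)\le(j+1)L$. Proposition~\ref{prop:pot}(i) applies at every $m_j$, so
\[
p^\xi\|T_n-c_\alpha\|_s\lesssim L^2\sum_{j\ge0}(j+1)^3e_j,\qquad e_j=\pi^r(\pi/v_j)^{\lambda_+}\min\{1,(v_j/p)^\mu\}.
\]
There are three cases.
\begin{itemize}
\item If $p\ge\pi$, then $e_j=\psi_s(n,p)(v_j/\pi)^{\mu-\lambda_+}$.
\item If $p<\pi$ and $v_j\ge p$, then $e_j\le\psi_s(n,p)$. This concerns only the first $O(L)$ indices.
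\item If $v_j<p<\pi$, then $e_j=\psi_s(n,p)(v_j/p)^{\mu-\lambda_+}$.
\end{itemize}
By assumption $\mu-\lambda_+>0$. Hence $e_j/\psi_s(n,p)$ is at most $1$ and decays geometrically after $O(L)$ terms. The sum is therefore $O(L^4\psi_s(n,p))$.

(ii) Here $\beta<\mu$. By Proposition~\ref{prop:pot}(ii), the right side of \eqref{eq:mink} is at most a constant times
\[
(\log n)^2n^{-\mu}\sum_{j\ge0}(j+1)^32^{-j(\mu-\beta)},
\]
and the series converges. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We first construct a family of distributions in the Hall class. Let $\Phi$ be the set of continuous functions $\varphi:[0,\infty)\to[0,1]$ that tend to $0$ at infinity. It is a complete metric space under the supremum norm. For $t\ge1$ define
\[
A_\varphi(t)=t^{-r}\big(1+\varphi(\log t)\big),\quad a_\varphi(t)=t^\xi\exp\int_1^tA_\varphi(x)\frac{dx}x,\quad U_\varphi(t)=1+\int_1^ta_\varphi(x)\frac{dx}x .
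\]
Let $F_\varphi$ be the law with $Q(v)=U_\varphi(1/v)$. Its auxiliary functions are $a_\varphi$ and $A_\varphi\sim t^{-r}$. Its density at the point $U_\varphi(t)$ is $1/(ta_\varphi(t))$. Since $0<A_\varphi(t)\le2t^{-r}$, we have $a_\varphi(t)\asymp U_\varphi(t)\asymp t^\xi$ uniformly in $\varphi$. By the computation in Remark~\ref{rem:A}, all $F_\varphi$ lie in $\cH(\xi,r,M_0)$ for some $M_0(\xi,r)$.

Let $\Lambda(x)=(1-|2x-1|)_+$. For $v,\varepsilon\in(0,1]$, the \textit{$(v,\varepsilon)$-perturbation} of $\varphi$ is $\tilde\varphi(x)=\varphi(x)+\varepsilon\Lambda(x+\log v)$.

\begin{lemma}\label{lem:pert}
Suppose that $\varphi,\tilde\varphi\in\Phi$. Write $F=F_\varphi$ and $\tilde F=F_{\tilde\varphi}$, with densities $f$ and $\tilde f$, and put $\delta=\varepsilon v^r$. With constants depending only on $\xi$ and $r$,
\begin{gather}
p^\xi\big(c_\alpha(\tilde F)-c_\alpha(F)\big)\gtrsim\delta\min\{1,(v/p)^{1-\xi}\},\qquad \E_{\tilde F}X-\E_FX\gtrsim\delta v^{1-\xi},\label{eq:sep}\\
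|\log(\tilde f/f)(x)|\lesssim\delta\,\one_{\{x>U_\varphi(1/v)\}},\qquad \KL(F\|\tilde F)\lesssim\delta^2v.\label{eq:close}
\end{gather}
\end{lemma}
\begin{proof}
Write $a,U$ and $\tilde a,\tilde U$ for the functions attached to $\varphi$ and $\tilde\varphi$. We have
\[
\log\frac{\tilde a(t)}{a(t)}=\varepsilon\int_1^tx^{-r}\Lambda(\log(xv))\frac{dx}x .
\]
This vanishes for $t\le1/v$, always lies in $[0,\delta]$, and is at least $e^{-r}\delta/2$ for $t\ge e/v$. Hence $U\le\tilde U\le e^\delta U$ everywhere, and $\tilde U(t)-U(t)\gtrsim\delta t^\xi$ for $t\ge e^2/v$. Integrating the quantile functions gives \eqref{eq:sep}.

The densities agree up to $U(1/v)$. In general, let $x=U(t)=\tilde U(\tilde t)$. Then $\tilde t\le t$ and $U(t)\le e^\delta U(\tilde t)$. Since $d\log U/d\log t=a/U\gtrsim1$, we get $\log(t/\tilde t)\lesssim\delta$. The derivative of $\log(ta(t))$ with respect to $\log t$ is $1+\xi+A_\varphi(t)\le4$. Therefore
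\[
\Big|\log\frac{\tilde f(x)}{f(x)}\Big|=\Big|\log\frac{ta(t)}{\tilde t\,\tilde a(\tilde t)}\Big|\le4\log(t/\tilde t)+\delta\lesssim\delta .
\]
Finally, $\bar F(U(1/v))=v$, so $\KL(F\|\tilde F)\le\int(f-\tilde f)^2/\tilde f\lesssim\delta^2v$.
\end{proof}

Suppose that $N$ is almost surely finite under $F$ and $\tilde F$, and that $\E_FN<\infty$. Let $P$ and $\tilde P$ be the two laws restricted to $\cG_N$. Their likelihood ratio is $Z=d\tilde P/dP=\prod_{i\le N}(\tilde f/f)(X_i)$. By Wald's identity,
\begin{equation}\label{eq:wald}
\KL(P\|\tilde P)=\E_FN\cdot\KL(F\|\tilde F).
\end{equation}

\begin{lemma}\label{lem:holder}
Let $1<s\le2$, $q=1/\beta$ and $D_q=\E_F[|Z-1|^q(1+Z)^{1-q}]$. If $Y$ is $\cG_N$-measurable and integrable under both laws, then
\begin{equation}\label{eq:holder}
|\E_{\tilde F}Y-\E_FY|\le\big(\E_F|Y|^s+\E_{\tilde F}|Y|^s\big)^{1/s}D_q^\beta .
\end{equation}
Moreover, $D_q\le2\,\KL(P\|\tilde P)$.
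\end{lemma}
\begin{proof}
The left side of \eqref{eq:holder} is at most $\E_F[|Y||Z-1|]$. Apply H\"older's inequality to the factors $|Y|(1+Z)^{1/s}$ and $|Z-1|(1+Z)^{-1/s}$, noting that $q/s=q-1$. Next, $q\ge2$ and $|Z-1|\le1+Z$, so
\[
D_q\le\E_F\frac{(Z-1)^2}{1+Z}\le2\,\E_F(\sqrt Z-1)^2\le2\,\KL(P\|\tilde P).\qedhere
\]
\end{proof}

\textbf{Proof of Theorem \ref{thm:lower}.}
Take $\varphi=0$, so that every perturbation lies in $\Phi$. Write $\pi=\pi_n$ and $\gamma=c_\alpha(\tilde F)-c_\alpha(F)$. By \eqref{eq:close} and \eqref{eq:wald},
\begin{equation}\label{eq:klbudget}
\KL(P\|\tilde P)\lesssim\varepsilon^2(v/\pi)^{1+2r}.
\end{equation}
Let $\varepsilon_1>0$ be a small constant.

(i) If $\KL(P\|\tilde P)\le1/2$, Pinsker's inequality gives $\TV(P,\tilde P)\le1/2$, and so
\[
\E_F|T-c_\alpha(F)|+\E_{\tilde F}|T-c_\alpha(\tilde F)|\ge\gamma\,\big(1-\TV(P,\tilde P)\big)\ge\gamma/2 .
\]
By \eqref{eq:klbudget}, this applies to $(v,\varepsilon)=(\pi,\varepsilon_1)$. For that choice, \eqref{eq:sep} gives $p^\xi\gamma\gtrsim\pi^r\min\{1,(\pi/p)^{1-\xi}\}$. If $p\ge\pi$, it also applies to $(v,\varepsilon)=(p,\varepsilon_1(\pi/p)^{r+1/2})$, for which $p^\xi\gamma\gtrsim\pi^r(\pi/p)^{1/2}$. The better of these bounds is of order $\psi_1(n,p)$.

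(ii) We have $\psi_s=\psi_1$ unless $p<\pi$ and $\lambda>0$, so by (i) only that case remains. Take $(v,\varepsilon)=(p,\varepsilon_1)$. By Lemma~\ref{lem:holder} and \eqref{eq:klbudget}, $D_q\lesssim\varepsilon_1^2(p/\pi)^{1+2r}$. Choose $\varepsilon_1$ so that $D_q^\beta\le1/2$. Let $\mathcal R=\sup_{\cH}\|T-c_\alpha\|_s$. Apply \eqref{eq:holder} to $Y=T-c_\alpha(F)$. By unbiasedness, $\gamma\le(2\mathcal R+\gamma)D_q^\beta$, so $\mathcal R\ge\gamma/(4D_q^\beta)$. Therefore
\[
p^\xi\mathcal R\gtrsim p^r(\pi/p)^{(1+2r)\beta}=\pi^r(\pi/p)^\lambda ,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:moments}}
To reach the endpoint and to use higher moments of $N$, we need a sharper bound on $D_q$. We recall Rosenthal's inequality \citep[Theorem 2.12]{hallheyde}: for $q\ge2$ and martingale differences $d_1,\ldots,d_k$,
\[
\E\Big|\sum_jd_j\Big|^q\le C_q\Big\{\E\Big(\sum_j\E[d_j^2\mid\cG_{j-1}]\Big)^{q/2}+\sum_j\E|d_j|^q\Big\}.
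\]

\begin{lemma}\label{lem:rosenthal}
In the setting of Lemma~\ref{lem:holder}, let $\eta=\tilde f/f-1$ and $\chi=\E_F\eta(X)^2>0$. If $|\eta|\le1$, then, with a constant depending only on $q$,
\[
D_q\lesssim B:=\E_F\big[\min\{1,N\chi\}^{q/2}\big]+\E_FN\cdot\E_F|\eta(X)|^q .
\]
\end{lemma}
\begin{proof}
We work under $F$. The process $Z_j=\prod_{i\le j}(1+\eta(X_i))$ is a positive martingale, and $Z=Z_N$. Let $k=\lceil1/\chi\rceil\le2/\chi$. Let $\tau$ be the smallest of $N$, $k$ and the first $j$ with $|Z_j-1|>1/2$. The increments of the stopped martingale are $\one_{\{j\le\tau\}}Z_{j-1}\eta(X_j)$, and $Z_{j-1}\le3/2$ on $\{j\le\tau\}$. Rosenthal's inequality gives
\[
\E|Z_\tau-1|^q\lesssim\E(\tau\chi)^{q/2}+\E\tau\cdot\E|\eta(X)|^q\lesssim B .
\]
This bounds the contribution of $\{\tau=N\}$ to $D_q$.

On $\{\tau<N\}$, the integrand of $D_q$ is at most $1+Z_N$. This event belongs to $\cG_\tau$, and $Z_\tau\le3$. Optional stopping for positive martingales gives
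\[
\E[(1+Z_N)\one_{\{\tau<N\}}]\le\E[(1+Z_\tau)\one_{\{\tau<N\}}]\le4\Prob(N>k)+4\Prob(|Z_\tau-1|>1/2).
\]
The first probability is at most $B$ because $k\chi\ge1$. The second is $O(B)$ by Markov's inequality.
\end{proof}

\textbf{Proof of Theorem \ref{thm:moments}.}
Condition \eqref{eq:frontier} is $\kappa\beta<\theta$. Note that $\theta<1/2$, because $\xi>1/2$.

\emph{Sufficiency.} Choose $n\ge4$ with $\log(1/p)\le(\log n)^2$. Use Definition~\ref{def:upot} with the weights $\nu_j=2^{-\kappa j}/(j(j+1))$. Then $\E N^\kappa\le2n^\kappa$. The proof of unbiasedness in Appendix~\ref{pf:unbiased} does not depend on the weights. Inequality \eqref{eq:mink} holds with $2^{j\kappa\beta}$ in place of $2^{j\beta}$. By Proposition~\ref{prop:pot}(i), $\|\bar c_{m_j}-c_\alpha\|_2=O((j+1)^22^{-j\theta})$ on $\cH$. The series therefore converges if $\kappa\beta<\theta$.

\emph{Necessity.} Suppose that $\kappa\beta\ge\theta$, and let $(N,T)$ be unbiased with $\E_FN^\kappa<\infty$ on $\cH$. The map $\varphi\mapsto F_\varphi$ is continuous in total variation. Indeed, uniform convergence of $\varphi$ implies pointwise convergence of the densities, and Scheff\'e's lemma applies. Hence $\varphi\mapsto\E_{F_\varphi}[\min\{|T|^s,k\}\one_{\{N\le k\}}]$ is continuous for each $k$. Its supremum over $k$ is $\E_{F_\varphi}|T|^s$, so the sets
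\[
\Phi_K=\{\varphi\in\Phi:\E_{F_\varphi}|T|^s\le K\},\qquad K=1,2,\ldots,
\]
are closed. We show that they have empty interior. Baire's theorem then provides a $\varphi$ that lies in none of them, which proves the theorem.

Suppose that $\varphi$ is an interior point of $\Phi_K$. Fix a sufficiently small $\varepsilon\le1/2$. Since $\varphi$ vanishes at infinity, its $(v,\varepsilon)$-perturbation lies in $\Phi_K$ for all small $v$. In the rest of the proof $v\to0$, and constants may depend on everything except $v$. Put $x=v^{1+2r}$ and $q=1/\beta$. By \eqref{eq:sep}, unbiasedness, and \eqref{eq:holder} with $Y=T$,
\begin{equation}\label{eq:contra}
x^\theta=v^{1+r-\xi}\lesssim c_\alpha(\tilde F)-c_\alpha(F)\le(2K)^{1/s}D_q^{1/q}.
\end{equation}
By \eqref{eq:close}, for small $v$ we have $|\eta|\le1$, $\chi\lesssim x$ and $\E_F|\eta(X)|^q\lesssim v^{qr+1}$. Lemma~\ref{lem:rosenthal} then gives
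\[
x^{-q\theta}D_q\lesssim\E_F\big[x^{-q\theta}\min\{1,Nx\}^{q/2}\big]+v^{1-q(1-\xi)},
\]
where $F=F_\varphi$ does not depend on $v$. The second term tends to $0$, because $s>1/\xi$ means $q(1-\xi)<1$. Since $\theta<1/2$, the integrand of the first term tends to $0$ pointwise and is at most $N^{q\theta}$. This bound is integrable, because $q\theta\le\kappa$. By dominated convergence $D_q=o(x^{q\theta})$, which contradicts \eqref{eq:contra}. \qed

\subsection{Proof of Theorem \ref{thm:oco}}
(i) Suppose that the noise is of class $\mathcal C$, and fix $s\in(1,s^*)$. Condition on everything that precedes the sampling in round $t$. By Theorem~\ref{thm:unbiased}, the conditional mean of $\hat g_t$ is the mean of $P_t$. Now apply Theorem~\ref{thm:risk} with $n=4$ and $p=1/2$. Part (ii) covers $\cM(1/s^*,M)$. Part (i) covers $\cH(\xi',r,M)$ uniformly in $\xi'\in[1/2,\xi]$, because there $\mu-\lambda_+\ge1-\xi-\lambda_+>0$. Since $|c_{1/2}|$ is bounded on $\mathcal C$, we obtain $\E|\hat g_t|^s\le C$.

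For arbitrary vectors $\hat g_t$ and every $x\in\mathcal K$, the iteration \eqref{eq:ada} satisfies
\[
\sum_{t\le H}\langle\hat g_t,x_t-x\rangle\le\sqrt2\,D\Big(\sum_{t\le H}|\hat g_t|^2\Big)^{1/2};
\]
see \citet[Chapter 4]{orabona}. Following \citet{liu}, we bound the $\ell^2$ norm over $t$ by the $\ell^s$ norm. Convexity, unbiasedness and Jensen's inequality give
\[
\E\sum_{t\le H}\big(f_t(x_t)-f_t(x)\big)\le\E\sum_{t\le H}\langle\hat g_t,x_t-x\rangle\le\sqrt2\,D\Big(\sum_{t\le H}\E|\hat g_t|^s\Big)^{1/s}\lesssim DH^{1/s}.
\]
Taking $s$ close to $s^*$ proves the first bound. For noise of class $\cM(\xi,M)$, the same argument works for every $s\in(1,1/\xi)$, by Theorem~\ref{thm:risk}(ii).

(ii) Let $\varphi=0$, and take its $(\pi_H,\varepsilon_1)$-perturbation with $\varepsilon_1$ a small constant. By \eqref{eq:sep}, the means of $\tilde F$ and $F$ differ by some $\gamma\gtrsim\pi_H^{1+r-\xi}=H^{-\theta}$. Shift both laws by the same bounded constant, to obtain laws $F_+$ and $F_-$ with means $\gamma/2$ and $-\gamma/2$. After enlarging $M_0$, both lie in $\cH(\xi,r,M)$. They are bounded below, so their reflections lie in $\cM(1/s^*,M)$.

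Consider the two environments with $P_t=F_\pm$ and $f_t(x)=\pm\gamma x/2$ in every round. Their noise is of class $\mathcal C$. The total number of draws is a stopping time with mean at most $8H$. By \eqref{eq:close}, \eqref{eq:wald} and Pinsker's inequality, the two laws of the learner's observations are at total variation distance at most $1/2$ if $\varepsilon_1$ is small. With $\bar x=H^{-1}\sum_tx_t\in[-1,1]$, it follows that $|\E_+\bar x-\E_-\bar x|\le1$. The two regrets add up to
\[
\frac{H\gamma}2\big(2+\E_+\bar x-\E_-\bar x\big)\ge\frac{H\gamma}2\gtrsim H^{1-\theta}=H^{1/s^*},
\]
so one of them is at least of this order. \qed

\end{document}
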